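\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}

\title{The Tree Threshold for Greedy Equilibria in Max-Distance Network Creation Games Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Tree Threshold for Greedy Equilibria}
\institute{}
\maketitle

\begin{abstract}
We study how far the tree theorem for the max-distance network creation game can be extended. Wang proved that for edge price $\alpha>19$ all Nash equilibria are trees and the price of anarchy is less than $3$. The proof only needs strategy changes that drop at most two edges and buy at most one. We show that both conclusions fail if ``two'' is replaced by ``one'', even when any number of edges may be bought. There is an absolute constant $c_0>0$ such that, whenever $1\le\alpha\le c_0\log n$, some connected non-tree graph on $n$ vertices is stable against all such changes and costs at least $n^{c_0/\alpha}$ times the optimum. In particular, it is a greedy equilibrium. The range of $\alpha$ is optimal up to a constant factor: for $\alpha>40\log_2 n$, every connected greedy equilibrium is a tree and costs less than $3$ times the optimum. For $1\le\alpha\le\sqrt{\log n}$ and large $n$, we also show that the price of anarchy under one deletion and arbitrarily many purchases is $n^{\Theta(1/\alpha)}$.
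\end{abstract}

\section{Introduction}

Large networks are often built by participants who each pay for a few links and care only about their own position. The network creation game of Fabrikant et al.~\cite{fabrikant} models this process. Each of $n$ agents buys incident edges at price $\alpha$ and also pays for its distances to the others. In the max-distance version of Demaine et al.~\cite{demaine}, it pays for the distance to the farthest agent.

Expensive edges make the Nash equilibria of this game simple. Mihal\'ak and Schlegel~\cite{ms} proved that they are trees for $\alpha>129$. Wang~\cite{wang} lowered this threshold to $19$ and showed that the price of anarchy (PoA) is then less than $3$. These results ask little of the agents. Although a best response is NP-hard to compute~\cite{ms}, the argument of~\cite{wang} can be carried out with three kinds of moves: deleting an edge, swapping an edge, and replacing two edges by one. The third move gives the second half of Lemma~1 of~\cite{wang}, on which most of that paper rests.

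It is natural to ask whether this move is needed. If single deletions, swaps and purchases were enough, the theorem would hold for the greedy equilibria of Lenzner~\cite{lenzner}, the usual solution concept for agents who change one edge at a time. Call a graph \emph{$1$-stable} if no agent gains by dropping at most one of its edges and buying any number of new ones. Every $1$-stable graph is a greedy equilibrium.

Our main contribution is a non-tree $1$-stable graph for every $n$ and every $1\le\alpha\le c_0\log n$, whose social cost is at least $n^{c_0/\alpha}$ times the optimum (Theorem~\ref{main}). Thus an argument whose strategy changes drop only one edge cannot prove a constant tree threshold, nor a subpolynomial price of anarchy at any fixed $\alpha\ge1$. We also prove that for $\alpha>40\log n$ all connected greedy equilibria are trees (Theorem~\ref{trees}), so the tree threshold of both concepts is $\Theta(\log n)$. Finally, the exponent $1/\alpha$ has the right order for $1$-stable graphs when $1\le\alpha\le\sqrt{\log n}$ (Theorem~\ref{poa}). Table~\ref{summary} compares the bounds. Our examples limit the class of equilibria to which the theorem of~\cite{wang} extends. They do not bear on the best constant for Nash equilibria.

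\begin{table}
\centering
\caption{Structure and PoA for $\alpha>19$. The last two rows are proved here.}\label{summary}
\begin{tabular}{l|c|c}
 & $19<\alpha\le c_0\log n$ & $\alpha>40\log n$\\ \hline
Nash equilibria~\cite{wang} & trees, $\PoA<3$ & trees, $\PoA<3$\\
$1$-stable graphs & cycles occur, $\PoA\ge n^{c_0/\alpha}$ & trees, $\PoA<3$\\
Greedy equilibria & cycles occur, $\PoA\ge n^{c_0/\alpha}$ & trees, $\PoA<3$
\end{tabular}
\end{table}

\section{Related Work}

The question of when equilibria are trees was raised in~\cite{fabrikant} for the sum-distance game. There the relevant prices are linear in $n$. For example, Dippel and Vetta~\cite{dv} proved that all Nash equilibria are trees for $\alpha>2n$.

For Nash equilibria of the max-distance game, the price of anarchy is $2^{O(\sqrt{\log n})}$ at every price~\cite{demaine,ms}. Schlegel~\cite{schlegel} recently showed that $2^{\Theta(\sqrt{\log n})}$ is attained at $\alpha=1$ for infinitely many $n$. The tree theorems of~\cite{ms,wang} compare a lower and an upper bound on the average degree of a biconnected component. The lower bound comes from excluding long paths of degree-two vertices. We adapt that step to greedy equilibria in Subsection~\ref{cycles}. Our construction shows that the upper bound has no such adaptation.

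Lenzner~\cite{lenzner} introduced greedy equilibria. For the max-distance game he gave non-tree greedy equilibria, with $\alpha\ge1$, that are only $\Omega(n)$-approximate Nash equilibria. This is the closest earlier separation between the two concepts. As far as we know, those examples have short cycles, which confines them to small constant prices (Lemma~\ref{girth}), and no earlier example works for arbitrarily large $\alpha$.

Alon et al.~\cite{alon} constructed graphs in which deleting an edge raises the eccentricity of its endpoints and inserting one does not lower it. We follow the same plan, but need every deletion to raise an eccentricity by at least $\alpha$. Shift graphs, together with a count of the vertices in a ball, were used to exclude improving moves by Ehsani et al.~\cite{ehsani}. Our other ingredient is the family of Ramanujan graphs of Lubotzky, Phillips and Sarnak~\cite{lps}.

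\section{Game Model}

There are $n\ge3$ agents. We describe a strategy profile by a graph $G$ on the agents in which every edge is bought by exactly one endpoint. Only connected graphs are considered as equilibria, since all others have infinite cost. Write $d_G$ for distance, $D_G(v)=\max_w d_G(v,w)$ and $\rad(G)=\min_vD_G(v)$. An agent $v$ that buys $k$ edges pays $\alpha k+D_G(v)$. The social cost is
\[
\mathrm{Cost}(G)=\alpha|E(G)|+\sum_v D_G(v).
\]
A star costs $(n-1)\alpha+2n-1$, which is optimal for $\alpha\ge 2/(n-2)$~\cite{demaine}.

\begin{definition}[Equilibria]
A connected graph is a \emph{greedy equilibrium} if no agent can lower its cost by dropping at most one of its edges and buying at most one new edge. It is \emph{$1$-stable} if no agent can lower its cost by dropping at most one of its edges and buying any number of new edges.
\end{definition}

Let $\PoA_g(n,\alpha)$ and $\PoA_1(n,\alpha)$ be the largest social cost of a greedy equilibrium and of a $1$-stable graph, respectively, divided by the optimum. Clearly $\PoA_1\le\PoA_g$.

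Logarithms are to base $2$ unless indicated. Biconnected components have at least three vertices. We use two standard forms of the Moore bound. A multigraph with at most $n$ vertices and minimum degree at least $3$ has a cycle of length at most $2\log n$. An $n$-vertex graph of girth greater than $2k$ has at most $n^{1+1/k}+n$ edges.

\section{Equilibrium Graphs}

Let $\alpha\ge1$ and $h=\lceil\alpha\rceil$. Most of this section builds a regular graph $G_0$, the \emph{core}, with the following properties for some $T=O(h)$. Deleting any edge puts one of its endpoints at distance at least $T+2h$ from some vertex (Subsection~\ref{lower}). Nevertheless the diameter is at most $T+h$, and certain base vertices have eccentricity at most $T$ (Subsection~\ref{upper}). Attaching paths of length $h$ to the base vertices then gives a $1$-stable graph (Subsection~\ref{stable}). Subsection~\ref{cycles} prepares the converse, and Subsection~\ref{results} proves the theorems.

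The idea behind the core is as follows. A vertex has $m$ coordinates in a layered graph of height $T$, the tower. A coordinate near the bottom records every step in a group of large girth. A tip of the tower can be reached only if this record avoids a set associated with one edge of the Cayley graph. That set is quick to avoid through the edge and slow to avoid without it. We keep most coordinates near the bottom at all times, so every edge of the core is protected by one of them.

Let $m$ be a sufficiently large odd absolute constant and let $r\ge2$ be an integer. Put
\begin{gather*}
A=2h,\qquad K=4A,\qquad R=5A,\qquad \ell=m^2A,\qquad T=8m^3A,\\
T_0=3T/4,\qquad M=T/2+K+1.
\end{gather*}
In Subsections~\ref{group}--\ref{stable}, the constants hidden in $O(\cdot)$ do not depend on $m$, $r$ or $h$. We take $m\ge30$, so that $30\ell\le T/8$.

\subsection{A Group with Large Girth and Rapid Mixing}\label{group}

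We use the following result of~\cite{lps}. Let $p<q$ be primes congruent to $1$ modulo $4$, with $p$ a square modulo $q$. Then $\mathrm{PSL}_2(q)$ has a generating set $\Sigma$ consisting of $(p+1)/2$ pairs of distinct, mutually inverse elements, whose Cayley graph has girth at least $2\log_pq$. Its adjacency operator has norm at most $2\sqrt p$ on functions of mean zero. We also use Linnik's theorem~\cite{linnik}: for $k\ge2$, the least prime congruent to $1$ modulo $k$ is at most $k^{O(1)}$.

Fix a set $\mathcal Q$ of size $Q=32(2r+2)(4r+8)^m$. Its elements are called \emph{instructions} and are given a meaning in Subsection~\ref{core}.

\begin{lemma}\label{grouplemma}
There are a finite group $Y$, a nonempty symmetric set $S\subseteq Y$ with $s\ne s^{-1}$ for all $s\in S$, and a map $\theta$ from the set of \emph{labels} $L=\mathcal Q\times S$ to $Y$ with the following properties. Write $(a,s)^{-1}=(a,s^{-1})$, extend $\theta$ multiplicatively to words, and call a word \emph{reduced} if no label is followed by its inverse.
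\begin{enumerate}
\item[(a)] $|Y|,|L|\le r^{O(mA)}$, and $\theta(\lambda^{-1})=\theta(\lambda)^{-1}$ for all $\lambda\in L$.
\item[(b)] $\theta(w)\neq1$ for every nonempty reduced word $w$ of length at most $2R$.
\item[(c)] There is an integer $\mu=O(A)$ such that for all $k\ge\mu$, all $a_1,\dots,a_k\in\mathcal Q$ and all $y\in Y$, some $s_1,\dots,s_k\in S$ satisfy $\theta(a_1,s_1)\cdots\theta(a_k,s_k)=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a prime $p\equiv1\pmod4$ with $Q^2\le p=O(Q^2)$, and let $q$ be the least prime congruent to $1$ modulo $4p^{16A}$. Then $p^{16A}<q\le p^{O(A)}$, and $p$ is a square modulo $q$ by quadratic reciprocity. Let $Y=\mathrm{PSL}_2(q)$. Choose elements $g_a\in\Sigma$, $a\in\mathcal Q$, from distinct inverse pairs, and let $S$ be the union of the remaining pairs. Define
\[
\theta(a,s)=g_a\,s\,g_a^{-1}.
\]
Then (a) holds.

Substitute this expression into a nonempty reduced word of length at most $2R$, and cancel $g_a^{-1}g_a$ between consecutive labels with the same instruction. The result is a nonempty reduced word over $\Sigma$ of length at most $6R=30A$. The girth is at least $32A$, which proves (b).

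For (c), consider the operator that averages $f(y\theta(a,s))$ over $s\in S$. It is conjugate, by a translation, to averaging over $S$. On functions of mean zero its norm is therefore at most
\[
\frac{2\sqrt p+2Q}{p+1-2Q}\le\frac4{\sqrt p-2}\le p^{-1/4},
\]
since $p\ge625$. For independent uniform $s_1,\dots,s_k$, the product thus equals $y$ with probability at least $1/|Y|-p^{-k/4}$. This is positive once $k>4\log_p|Y|$, and $\log_p|Y|=O(A)$. \qed
\end{proof}

Let $\Gamma$ be the Cayley graph of $Y$ with generators $\theta(L)$. It is simple and has girth greater than $2R$. An \emph{arc} is a pair $(y_0,\lambda)\in Y\times L$. Its \emph{opposite} is $(y_0\theta(\lambda),\lambda^{-1})$.

\begin{definition}[Pocket]
The \emph{pocket} $P_i$ of an arc $i=(y_0,\lambda)$ consists of the elements $y=y_0\theta(w)$, where $w$ is a reduced word of length less than $R$, possibly empty, that does not begin with $\lambda$. The word $w$ is unique, and its length is the \emph{depth} $\delta_i(y)$. For $y\notin P_i$ put $\delta_i(y)=\infty$. Define
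\[
F_i=\{y: A\le\delta_i(y)<R\},\qquad I=\{i: 1\notin P_i\}.
\]
\end{definition}

\begin{lemma}\label{pocket}
Let $i=(y_0,\lambda)$ be an arc.
\begin{enumerate}
\item[(a)] At least one of $i$ and its opposite belongs to $I$.
\item[(b)] If $y\in P_i$, then $d_\Gamma(y_0,y)=\delta_i(y)$, and some word of length $\delta_i(y)+1$ takes $y$ out of $P_i$.
\item[(c)] For every $y\in Y$ and $a\in\mathcal Q$ there is $s\in S$ with $\delta_i(y\theta(a,s))\ge\delta_i(y)+1$, where $\infty+1=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Distinct reduced words of length at most $R$ have distinct values. Hence opposite arcs have disjoint pockets, which gives (a), and depth equals distance. If $y=y_0\theta(w)$, then $w^{-1}\lambda$ takes $y$ to $y_0\theta(\lambda)\notin P_i$. This gives (b).

For (c) it suffices to show that at most one label fails, because $|S|\ge2$. If $y=y_0\theta(w)\in P_i$, only the inverse of the last label of $w$ can fail. If $y\notin P_i$, two labels leading into $P_i$ would close a cycle of length at most $2R$ in $\Gamma$. \qed
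\end{proof}

\subsection{The Core Graph}\label{core}

Let $b=\lceil\log_r(|Y||L|)\rceil=O(mA)$. Since $m$ is large, we have
\begin{equation}\label{large}
2b+A\le T/8,\qquad m(\mu+2K+2)+2K+2\le\ell,\qquad 2^{(m-3)/2}A>2M.
\end{equation}

\paragraph{The tower.}
The graph $X$ consists of the following parts. In each rooted tree below, every vertex has at most $r$ children and every leaf has depth $b$.
\begin{itemize}
\item For $y\in Y$, the \emph{column} $y$ is a path $(y,0),(y,1),\dots,(y,T_0)$. Its last vertex is the root of a tree $U_y$ whose leaves are indexed by $I$.
\item For $i\in I$, there is a tree $V_i$ whose leaves are indexed by $Y\setminus F_i$. A path of length $T-T_0-2b-A$, the \emph{leg} $i$, joins its root to a vertex $t_i$.
\item For $i\in I$ and $y\notin F_i$, a path of length $A$, called a \emph{link}, joins leaf $i$ of $U_y$ to leaf $y$ of $V_i$.
\end{itemize}
The \emph{height} $\hgt(\cdot)$ of a vertex is its distance from $Y\times\{0\}$. Every edge joins consecutive heights, and $\hgt(t_i)=T$. Vertices of height at most $T_0$ lie on columns, and those of height at least $7T/8$ lie on legs. If $y\notin F_i$, there is an ascending path from $(y,0)$ to $t_i$.

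\paragraph{States.}
Let $B$ be the undirected de Bruijn graph on the words of length $T$ over $8$ letters. Two distinct words are adjacent if one arises from the other by deleting a letter at one end and adding a letter at the other end. Let $\Pi$ be any tree of maximum degree at most $r+1$ and diameter at most $T$. It serves only to adjust the number of vertices.

Put $\omega_1=1$ and $\omega_k=2^{k-2}=\omega_1+\dots+\omega_{k-1}$ for $k\ge2$. For a tuple $(x_1,\dots,x_m)\in V(X)^m$ with sorted heights $c_{(1)}\ge\dots\ge c_{(m)}$, let
\[
\Phi=\sum_{k=1}^m\omega_kc_{(k)}.
\]
Any other ordering of the heights gives a sum at least as large, so $\Phi$ is monotone in each height. The tuple is \emph{admissible} if $\Phi\le2M$. A \emph{state} is a tuple $x=(z,\pi,x_1,\dots,x_m)$ with $z\in V(B)$, $\pi\in V(\Pi)$ and $(x_1,\dots,x_m)$ admissible. By ``coordinate $j$'' we always mean $x_j$.

\begin{lemma}\label{heights}
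Every state has the following properties.
\begin{enumerate}
\item[(a)] Any two heights sum to at most $2M$, at most two heights exceed $M/2$, and fewer than $(m-1)/2$ heights are at least $A$.
\item[(b)] Suppose one coordinate stays or moves to a neighbor, and every other coordinate of positive height descends by one while those of height $0$ stay. Then the result is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\Phi\ge c_{(1)}+c_{(2)}$, $\Phi\ge2^{k-1}c_{(k)}$ and \eqref{large}.

In (b), if all other coordinates have height $0$, then $\Phi\le T$ afterwards. Otherwise sort the old heights, placing the exceptional coordinate first among those of equal height, and let $k$ be its position. It adds at most $\omega_k$ to the sum in this ordering. If $k\ge2$, all earlier heights are positive, and they subtract $\omega_1+\dots+\omega_{k-1}=\omega_k$. If $k=1$, the second height is positive and subtracts $\omega_2=\omega_1$. So $\Phi$ does not increase. \qed
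\end{proof}

\paragraph{Edges.}
A graph of maximum degree $\Delta$ splits greedily into $2\Delta-1$ matchings, some possibly empty. Split $B$ into $31$ matchings and $\Pi$ into $2r+1$. Split the column edges of $X$ into two matchings by the parity of their lower height, and the other edges of $X$ into $2r+1$ matchings. Add the empty matching to each of these three lists. An instruction now specifies a matching of $B$, a matching of $\Pi$, and, for each coordinate $j$, a matching of $X$ and a bit $\varepsilon_j$. There are exactly $Q$ such choices.

Say that $k$ \emph{beats} $j$ if $(j-k)\bmod m\in\{1,\dots,(m-1)/2\}$. Of two distinct coordinates, exactly one beats the other. A label $(a,s)$ acts on a state in two stages.
\begin{enumerate}
\item Each of the $m+2$ entries moves along its edge in the matching specified by $a$, if it has one. If the result is not admissible, this stage is cancelled.
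\item Coordinate $j$ is \emph{twisted}, that is, changed from $(y,c)$ to $(y\theta(a,s),c)$, if its heights before and after the first stage are both less than $T_0$ and at least one of the following holds:
\begin{enumerate}
\item[(R1)] both heights are at most $K$;
\item[(R2)] $\varepsilon_j=1$ and the two heights are equal;
\item[(R3)] $\varepsilon_j=1$ and some coordinate that beats $j$ has height greater than $7T/8$ both before and after the first stage.
\end{enumerate}
\end{enumerate}
The core $G_0$ has the states as its vertices, and joins each state to its images under all labels.

\begin{lemma}\label{regular}
The label $\lambda^{-1}$ undoes the label $\lambda$. Distinct labels take a state to distinct other states. Hence $G_0$ is simple and $|L|$-regular.
\end{lemma}

\begin{proof}
Twisting preserves heights, and below height $T_0$ each matching acts in the same way on all columns. So when $(a,s^{-1})$ is applied after $(a,s)$, its first stage is cancelled if the previous one was, and otherwise it reverses the previous moves. The conditions of the second stage depend only on $a$ and on the heights, and are symmetric in ``before'' and ``after''. The same coordinates are therefore twisted, now by the inverse element.

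By Lemma~\ref{heights}(a), each state has a coordinate of height less than $A$. Every label twists it, and the elements $\theta(\lambda)$ are distinct and different from $1$. \qed
\end{proof}

Any simultaneous move in which every entry stays or goes to a neighbor, and whose result is admissible, is the first stage of some instruction. Its bits and the letter $s$ can be chosen freely. For coordinates moving below height $T_0$, the required matchings depend only on the heights.

\subsection{Lower Bound on Distances after a Deletion}\label{lower}

\begin{lemma}\label{critical}
Every edge $e$ of $G_0$ has an endpoint $v$ with $D_{G_0-e}(v)\ge T+2h$.
\end{lemma}

\begin{proof}
Let $j_0$ be a highest coordinate of one endpoint of $e$. By Lemma~\ref{heights}(a), one of the $(m-1)/2$ coordinates that beat $j_0$ has height less than $A$ there. Call it $j$. Since $j_0$ does not beat $j$, every coordinate that beats $j$ has height at most $M+1$ at both endpoints. Coordinate $j$ has height at most $A$ at both endpoints, so it is twisted along $e$. The two directions of $e$ thus give opposite arcs. By Lemma~\ref{pocket}(a), we can choose the endpoint $v$ so that $i=(y_0,\lambda)\in I$, where $y_0$ is the column of $v_j$ and $\lambda$ is the label of $e$ at $v$.

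Let $w$ be a state with $w_j=t_i$ and all other heights $0$. Suppose for contradiction that $G_0-e$ has a path from $v$ to $w$ of length $N<T+A$.

First, (R3) never applies to $j$ on this path. After $\tau$ steps, coordinate $j$ has height at least $T-(N-\tau)>\tau-A$. A coordinate that beats $j$ therefore has height at most
\[
\min\{M+1+\tau,\;2M-\tau+A\}\le(3M+A+1)/2\le7T/8.
\]

Second, coordinate $j$ gains at least $T-A$ in height, so it descends in fewer than $A$ steps. In particular, it never runs down a whole link. Hence it changes columns only by twisting, and it enters only one of the trees $V_{i'}$, which must be $V_i$. If $y$ is the last column it visits, there is a link from $U_y$ to $V_i$. Thus $y\notin F_i$.

Third, for each $c=K,\dots,T-1$, some step takes coordinate $j$ from height $c$ to $c+1$, and this step does not twist it. So it is twisted at most $N-(T-K)\le R-1$ times. The first $K-A=3A$ steps all twist it by (R1). Their labels form a reduced word that does not begin with $\lambda$, since we are following a path in $G_0-e$. At most $2A-1$ further twists follow. Therefore $y=y_0\theta(w')$ for a reduced word $w'$ of length between $A+1$ and $R-1$ that does not begin with $\lambda$. This means $y\in F_i$, a contradiction. \qed
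\end{proof}

\subsection{Upper Bound on Distances}\label{upper}

A short route can be obstructed when a coordinate must climb almost the whole tower but starts in the wrong pocket.

\begin{definition}[Delayed and Trapped States]
A state $u$ is \emph{delayed} for a state $v$ if there is a coordinate $j$ such that
\begin{itemize}
\item $\hgt(v_j)>T-2\ell$, so that $v_j$ lies on some leg $i$;
\item $u_j=(y,c)$ lies on a column $y\in P_i$; and
\item no coordinate that beats $j$ has height greater than $T-4\ell$ in $u$.
\end{itemize}
It is \emph{trapped} for $v$ if, in addition, $\delta_i(y)<h$ and $c\le K-h$.
\end{definition}

\begin{lemma}\label{routing}
If neither of the states $u,v$ is delayed for the other, then $d_{G_0}(u,v)\le T$. If neither is trapped for the other, then $d_{G_0}(u,v)\le T+h$.
\end{lemma}

\begin{proof}
Let $N=T$ in the first case and $N=T+h$ in the second. We construct a walk of length $N$. Both $B$ and $\Pi$ have diameter at most $T$, so we fix routes of $N$ steps, with waiting allowed, for these two entries and consider them no further. Unspecified bits are $0$, and unspecified letters are arbitrary.

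Put $t=M-\ell$. The walk consists of an \emph{opening} of $t$ steps from $u$, a \emph{middle}, and the reverse of a \emph{closing} of $t$ steps from $v$. Let $j^+$ be the coordinate of height greater than $M$ in $v$, and $j^-$ the one in $u$. Each is unique if it exists, and statements about one that does not exist are to be ignored. Call $j\in\{j^+,j^-\}$ \emph{tight} if $|\hgt(v_j)-\hgt(u_j)|>T-2\ell$. All coordinates that are not tight are called \emph{free}.

\medskip\noindent\emph{Opening and closing.}
In the opening, every coordinate other than $j^+$ descends by one in each step until it reaches height $0$. By Lemma~\ref{heights}(b), all these steps are admissible whatever $j^+$ does. The coordinate $j=j^+$ moves as follows.

If $j^+=j^-$, it moves to height $T_0-1$ and waits. This takes at most $T/4+1\le t$ steps.

If $j$ is free and is not $j^-$, it moves along its column to height $\hgt(v_j)-t$ and waits. An ascent takes at most $T-2\ell-t\le t$ steps. A descent takes fewer than $t$ steps, because $\hgt(u_j)\le M<\hgt(v_j)$.

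If $j$ is tight, then $u_j=(y,c)$ with $c<2\ell$, and $v_j$ lies on a leg $i=(y_0,\lambda)$. Put
\[
c'=\max\{c,K+1\},\qquad \tau_0=N-\hgt(v_j)+c',
\]
so that $N-T+K+1\le\tau_0\le5\ell$. The coordinate climbs to height $c'$, waits until time $\tau_0$, and then climbs in every step. At time $\tau\ge\tau_0$ its height is $\hgt(v_j)-N+\tau$. We choose the bits $\varepsilon_j$ and the letters so that it settles in a column outside $F_i$.
\begin{enumerate}
\item[(a)] Suppose $y\notin P_i$, or $N=T+h$ and $\delta_i(y)\ge h$. Set $\varepsilon_j=1$ in the first $\tau_0$ steps. By (R1) and (R2), all of them twist $j$, except possibly the step from height $K$ to $K+1$. This gives at least $N-T+K$ twists, whose letters we choose by Lemma~\ref{pocket}(c). Since $h+(h+K)=R$, the final column is outside $P_i$.
\item[(b)] Suppose some coordinate that beats $j$ has height greater than $T-4\ell$ in $u$. It stays above $7T/8$ during the first $R$ steps. Set $\varepsilon_j=1$ in these steps. They all twist $j$ by (R3), and Lemma~\ref{pocket}(c) again leads to a column outside $P_i$.
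\item[(c)] Otherwise $u$ is delayed for $v$. Then $N=T+h$ and $\delta_i(y)<h$. As $u$ is not trapped, $c>K-h$. Keep $\varepsilon_j=0$, so that $j$ is twisted fewer than $h$ times. The final column is at $\Gamma$-distance less than $2h=A$ from $y_0$, and is outside $F_i$ by Lemma~\ref{pocket}(b).
\end{enumerate}
In each case, after $5\ell$ steps the coordinate is in a column $y^+\notin F_i$ and is not twisted again.

The closing is defined in the same way, with $u,v$ exchanged and $j^+,j^-$ exchanged. If $j^-$ is tight, this determines a column $y^-$.

It remains to choose the descent of a tight $j^-$ in the opening and of a tight $j^+$ in the closing. We first construct the initial $5\ell$ steps of both parts. During these steps such a coordinate stays above $T-7\ell\ge7T/8$, so it just follows its leg. After that, $y^+$ and $y^-$ are known. In the closing, a tight $j^+$ descends into column $y^+$, which is possible because $y^+\notin F_i$. In the opening, a tight $j^-$ likewise descends into column $y^-$. Both remain above height $K$ and are not twisted.

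\medskip\noindent\emph{The middle.}
Let $u^*$ and $v^*$ be the final states of the opening and the closing. All their heights are less than $T_0$. We must join them in $N-2t\ge2\ell-2K-2$ steps.

A tight coordinate lies in the same column in $u^*$ and $v^*$, at heights above $K$ that differ by exactly $N-2t$. It moves along this column without being twisted. A free coordinate in $\{j^+,j^-\}$ has the same height, greater than $\ell$, in both states. Every other coordinate has height at most $M-t=\ell$ in both. We use the first $\ell$ steps to give all free coordinates their heights in $v^*$.

Next we correct their columns. Write $y_k$ for the current column of coordinate $k$, and fix a free coordinate $k_0$. For each other free coordinate $k$ we perform one round. Coordinate $k$ climbs to height $K+1$ if it is lower, waits for $\mu$ steps with $\varepsilon_k=0$, and returns to its height. Throughout the round, the other free coordinates wait with their bits set to $1$.

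Fix all instructions of the round, and the letters outside the $\mu$ waiting steps. The remaining letters do not affect $y_k$, while by Lemma~\ref{grouplemma}(c) they can give $y_{k_0}$ any final value. We choose them so that $y_ky_{k_0}^{-1}$ takes its value in $v^*$. The other free coordinates are all multiplied on the right by the same element, so their ratios to $y_{k_0}$ are preserved.

By \eqref{large}, at least $\mu$ steps remain after all rounds. In these steps all free coordinates wait with their bits set to $1$, and we use Lemma~\ref{grouplemma}(c) to correct $y_{k_0}$. All columns now agree with $v^*$.

\medskip\noindent\emph{Admissibility of the middle.}
Let $J$ be the set of coordinates of height greater than $t$ in $u$ or in $v$. It contains $j^+$ and $j^-$, and $|J|\le4$ by Lemma~\ref{heights}(a). In the middle, the coordinates outside $J$ have height $0$, except for at most one at a time, of height at most $K+1$. Consequently, if all heights but one are at most $2\ell$, then
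\[
\Phi\le T_0+2\ell(1+2+4+8)\le T.
\]
This settles the matter unless $j^+$ and $j^-$ both exist and differ. It also applies if $J$ has a further element. Indeed, if that element has height greater than $t$ in $u$, then $\hgt(u_{j^-})<2M-t$, so $j^-$ stays below $2M-2t=2\ell$ in the middle. The case of $v$ is symmetric.

Finally, let $J=\{j^+,j^-\}$ with $j^+\ne j^-$. If both are tight, their heights in the middle sum to $\hgt(v_{j^+})+\hgt(u_{j^-})-N\le T$. If, say, $j^+$ is free, they sum to at most
\[
\hgt(v_{j^+})+\hgt(u_{j^-})-2t\le T-2\ell+\hgt(u_{j^+})+\hgt(u_{j^-})-2t\le T.
\]
In both cases $\Phi\le T+2(K+1)=2M$. \qed
\end{proof}

A \emph{base state} is a state with $x_1=\dots=x_m=(1,0)$.

\begin{corollary}\label{diameter}
The diameter of $G_0$ is at most $T+h$, and $D_{G_0}(o)\le T$ for every base state $o$.
\end{corollary}

\begin{proof}
A base state is not delayed for any state, because $1\notin P_i$ for $i\in I$. No state is delayed for it, because all its heights are $0$. This proves the second claim.

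For the first claim, by Lemma~\ref{routing} we may assume that $u$ is trapped for $v$, with coordinate $j$ and leg $i$. Apply to $u$ the at most $h$ labels given by Lemma~\ref{pocket}(b). Coordinate $j$ stays at height at most $K$, so each of them twists it. In the resulting state $u'$ its column is outside $P_i$. Since $j$ is the only coordinate of $v$ above $T-2\ell$, the state $u'$ is not delayed for $v$.

Suppose $v$ were delayed for $u'$, with coordinate $k$. Then $\hgt(u'_k)>T-2\ell$, so $k\ne j$ and $\hgt(u_k)>T-4\ell$. As $u$ is delayed for $v$, coordinate $k$ does not beat $j$. Hence $j$ beats $k$. But $\hgt(v_j)>T-4\ell$, which contradicts the third condition for $v$ to be delayed. Lemma~\ref{routing} now gives $d_{G_0}(u',v)\le T$. \qed
\end{proof}

\subsection{Stability of the Construction}\label{stable}

The de Bruijn entry has played no role so far. It is what makes swaps and purchases unprofitable.

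\begin{lemma}\label{far}
Let $k\ge1$ and $k+1<8^T$. For all $z_0,\dots,z_k\in V(B)$ there is $z\notin\{z_0,\dots,z_k\}$ at distance at least $T-k+1$ from each of them.
\end{lemma}

\begin{proof}
View a walk in $B$ as moving a window of length $T$ along a tape and writing an arbitrary letter in each cell that enters the window. Let $W$ be the distance between the two extreme positions of the window. Let $f$ be the distance from the start to the extreme visited first, and $f'$ the distance from the other extreme to the end. A walk of length at most $\rho$ has $W+f+f'\le\rho$. Given $W,f,f'$ and which extreme comes first, all but at most $W$ letters of the final word are copied from fixed positions of the initial word. So a ball of radius $\rho$ has size at most
\[
\sum_{W=0}^{\rho}2\binom{\rho-W+2}{2}8^W\le2\,(8/7)^3\,8^\rho<3\cdot8^\rho .
\]
If $k\le T$, then $k+1$ balls of radius $T-k$ do not cover $B$, because $3(k+1)<8^k$. If $k>T$, any $z\notin\{z_0,\dots,z_k\}$ works. \qed
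\end{proof}

We now define $G$. For each $z\in V(B)$, choose a base state $o_z$ with first entry $z$ and attach to it a pendant path of length $h$. Any number of additional leaves may be attached to these base states. Each pendant edge is bought by its endpoint nearer to the core. Each edge of the core is bought by an endpoint given by Lemma~\ref{critical}.

\begin{lemma}\label{isstable}
The graph $G$ is $1$-stable.
\end{lemma}

\begin{proof}
By Corollary~\ref{diameter}, a vertex $v$ at distance $f\in\{0,\dots,h\}$ from the core satisfies $D_G(v)\le f+T+h$. Project every state to its first entry, and every vertex hanging from $o_z$ to $z$. Adjacent vertices of $G$ have equal or adjacent projections in $B$. Let $G'$ result from a change by $v$ that drops at most one edge. We may assume that $G'$ is connected.

Suppose $v$ is in the core and buys $k$ new edges. If $k=0$ and $v$ drops an edge, this edge lies in the core. By Lemma~\ref{critical}, the eccentricity of $v$ rises by at least $h\ge\alpha$. If $k\ge1$, apply Lemma~\ref{far} to the projections of $v$ and of its $k$ new neighbors. A shortest path from $v$ can use a new edge only as its first edge. Considering the end of the long path at $o_z$, we obtain
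\[
D_{G'}(v)\ge T-k+1+h.
\]
This bound is trivial if $k+1\ge8^T$. So $v$ saves at most $k-1$ in distance and pays at least $(k-1)\alpha\ge k-1$ more for edges.

Now suppose $f\ge1$. Let $k$ count the new edges of $v$ that do not lead farther out along its own pendant path. If $v$ drops its edge, it must reconnect the rest of that path, so it pays at least $k\alpha$ more in any case. If $k=0$, choose $z$ at distance at least $T$ from the projection of $v$, using Lemma~\ref{far}. This gives $D_{G'}(v)\ge f+T+h$, so nothing is saved. If $k\ge1$, the preceding argument gives $D_{G'}(v)\ge1+(T-k+1)+h$, since $v$ needs at least one step to reach the core or a new neighbor. The saving is at most $(h-1)+(k-1)\le k\alpha$. \qed
\end{proof}

\subsection{Cycles in Greedy Equilibria}\label{cycles}

This subsection shows that a greedy equilibrium of large girth has no long path of degree-two vertices in a biconnected component. We follow~\cite{ms,wang}, but cannot assume that such a path is directed. The first two lemmas are known, and their proofs use only single-edge moves.

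\begin{lemma}[\cite{demaine}]\label{girth}
Every cycle in a greedy equilibrium has length at least $\alpha+2$.
\end{lemma}

\begin{proof}
Deleting an edge of a cycle of length $g$ increases each distance by at most $g-2$. \qed
\end{proof}

\begin{lemma}[\cite{wang}]\label{swap}
Let $v$ buy the edge $vu$ in a greedy equilibrium $G$. Suppose that some shortest path tree rooted at $x$ omits this edge or has $u$ as the parent of $v$. Then $D_G(v)\le D_G(x)+1$.
\end{lemma}

\begin{proof}
This is clear if $d_G(v,x)\le1$. Otherwise, swapping $vu$ for $vx$ increases no distance from $x$, and leaves $v$ with eccentricity at most $D_G(x)+1$. \qed
\end{proof}

\begin{lemma}\label{ecc}
In a greedy equilibrium $G$, every vertex on a cycle has eccentricity at most $\rad(G)+4$.
\end{lemma}

\begin{proof}
It suffices to show $D_G(v)\le\rad(G)+3$ whenever $v$ buys an edge $vu$ of a cycle. Fix a shortest path tree rooted at a vertex of minimum eccentricity. By Lemma~\ref{swap}, we may assume that $u$ is a child of $v$. Since $vu$ is not a bridge, some vertex $x$ in the subtree of $u$ is incident to a non-tree edge. The buyer of that edge has eccentricity at most $\rad(G)+1$, so $D_G(x)\le\rad(G)+2$. The tree path from $x$ to $v$ is a shortest path and ends with $uv$. Hence Lemma~\ref{swap} gives $D_G(v)\le D_G(x)+1$. \qed
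\end{proof}

\begin{lemma}\label{path}
Let $G$ be a greedy equilibrium of girth at least $32$, and let $H$ be a biconnected component of $G$. Then $H$ has no path with $21$ edges whose inner vertices all have degree $2$ in $H$.
\end{lemma}

\begin{proof}
Write $\rho=\rad(G)$. For $x\in V(H)$, let $Z(x)$ be the set of vertices whose nearest vertex in $H$ is $x$. A non-backtracking walk of length $16$ from $x$ in $H$ ends at a vertex $x'$ at distance $16$ from $x$. Every path from $x'$ to $Z(x)$ passes through $x$. By Lemma~\ref{ecc}, all of $Z(x)$ is therefore within distance $\rho-12$ of $x$.

Suppose the path exists. Let $x_0$ be the buyer of its middle edge $x_0x_1$, and continue along the path to $x_2,\dots,x_{11}$. Put $Z=Z(x_1)\cup\dots\cup Z(x_{10})$. If $x_0$ swaps $x_0x_1$ for $x_0x_{11}$, it is within distance $11+\rho-12<\rho$ of all of $Z$. The swap is not profitable, so some $w\notin Z$ is at distance at least $\rho$ from $x_0$ afterwards. Thus
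\[
d_{G-Z}(x_0,w)\ge\rho,\qquad d_{G-Z}(x_{11},w)\ge\rho-1.
\]
When a path in $G$ from $x_5$ to $w$ leaves $Z$ for the last time, it arrives at $x_0$ or $x_{11}$. By the girth assumption, these are at distances $5$ and $6$ from $x_5$. Hence $D_G(x_5)\ge\rho+5$, contradicting Lemma~\ref{ecc}. \qed
\end{proof}

\subsection{Tree Threshold and Price of Anarchy}\label{results}

We now choose the parameters of the construction, and then prove the upper bounds.

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that, for all $n$ and $\alpha$ with $1\le\alpha\le c_0\log n$, there is a non-tree $1$-stable graph with $n$ vertices and at least $3n^{1+c_0/\alpha}$ edges. In this range,
\[
\PoA_g(n,\alpha)\ge\PoA_1(n,\alpha)\ge n^{c_0/\alpha}.
\]
\end{theorem}

\begin{proof}
Let $n_1$ be the number of admissible tuples, which does not depend on $\Pi$. Each of the $T+1$ levels of $X$ has at most $|Y|^2|L|$ vertices. Hence $n_1\le r^{O(m^2A)}$, with a hidden constant independent of $m$. Since $m$ is large, for every $r\ge2$ we have
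\[
h\le n_1\le\tfrac12r^{T/8}.
\]

Put $c_0=1/(192m^3)$. Then $T=16m^3h\le32m^3\alpha\le\frac16\log n$, so $\nu=n/8^T$ satisfies $\nu\ge\sqrt n\ge8^T$. Choose $r=\lfloor\nu^{8/T}\rfloor\ge2$. We get $2n_1\le\nu<(r+1)^{T/8}\le r^{T/4}$. Thus $n_2=\lfloor(\nu-h)/n_1\rfloor$ lies between $1$ and $r^{T/4}$, and we can take for $\Pi$ a tree with exactly $n_2$ vertices.

The core and its pendant paths have $8^T(n_1n_2+h)\le n$ vertices. Add leaves to reach exactly $n$. The resulting graph is $1$-stable by Lemma~\ref{isstable}. At most $8^T(h+n_1)$ vertices lie outside the core, so the core has at least $n/3$ vertices. Its degree is $|L|\ge18(r+1)\ge18n^{4/T}$. It therefore has at least $3n^{1+4/T}\ge3n^{1+c_0/\alpha}$ edges, and in particular it has a cycle. Each edge costs $\alpha$, while a star costs less than $3\alpha n$ in total. \qed
\end{proof}

\begin{theorem}\label{trees}
For $\alpha>40\log n$, every greedy equilibrium is a tree and $\PoA_g(n,\alpha)<3$.
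\end{theorem}

\begin{proof}
Suppose a greedy equilibrium $G$ has a biconnected component $H$. By Lemma~\ref{girth}, its girth exceeds $40\log n\ge32$. By Lemma~\ref{path}, $H$ is not a cycle. Suppressing its degree-two vertices gives a multigraph of minimum degree at least $3$, each of whose edges stands for at most $20$ edges of $H$. The Moore bound then gives a cycle of length at most $40\log n$ in $H$, a contradiction.

For the cost we argue as in~\cite{wang}. No agent gains by buying an edge to a central vertex, so all eccentricities are at most $\rad(G)+1+\alpha$. A tree has diameter at least $2\rad(G)-1$. Hence $\rad(G)\le\alpha+2$, and all eccentricities are at most $2\alpha+3$. Bounding one of them by $n$ instead, we get
\[
\mathrm{Cost}(G)\le(n-1)(3\alpha+3)+n<3\bigl((n-1)\alpha+2n-1\bigr).
\]
The right side is three times the optimum. \qed
\end{proof}

\begin{theorem}\label{poa}
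For all sufficiently large $n$ and all $1\le\alpha\le\sqrt{\log n}$, we have $\PoA_1(n,\alpha)=n^{\Theta(1/\alpha)}$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{main}. Let $G$ be $1$-stable. Lemma~\ref{girth} and the Moore bound, with $k=\lfloor(\alpha+1)/2\rfloor\ge\alpha/3$, give $|E(G)|\le2n^{1+3/\alpha}$.

For the radius we use the ball-growing argument of~\cite{demaine}, which needs only purchases. Let $\beta(k)$ be the smallest size of a ball of radius $k$, and suppose $\rad(G)\ge4k+1$. For a vertex $v$, take a maximal set $Z$ of vertices at distance $3k+1$ from $v$ whose pairwise distances exceed $2k$. Buying edges to $Z$ lowers $D_G(v)$ by at least $k$, so $|Z|\ge k/\alpha$. The balls of radius $k$ around $Z$ are disjoint, and hence $\beta(4k+1)\ge(k/\alpha)\beta(k)$.

Applying this with $k=5^j\lceil\alpha\rceil$ for $0\le j<t$ shows that $\rad(G)\ge5^t\lceil\alpha\rceil$ implies $n\ge5^{t(t-1)/2}$. So $\rad(G)\le\alpha\,2^{O(\sqrt{\log n})}$. The optimum is at least $\alpha(n-1)$, and therefore
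\[
\PoA_1(n,\alpha)\le O(n^{3/\alpha})+2^{O(\sqrt{\log n})}.
\]
This is $n^{O(1/\alpha)}$, because $\sqrt{\log n}\le(\log n)/\alpha$. \qed
\end{proof}

\begin{corollary}
The supremum of the prices at which a non-tree greedy equilibrium on $n$ vertices exists is $\Theta(\log n)$. The same holds for $1$-stable graphs. For both concepts, the price of anarchy tends to infinity whenever $1\le\alpha=o(\log n)$.
\end{corollary}

\section{Conclusion}

We have shown that the constant tree threshold of the max-distance game depends on the ability of an agent to give up two edges at once. Without it, cycles survive up to prices of order $\log n$ and no further, and the price of anarchy is polynomial at every fixed $\alpha\ge1$.

Our constant $c_0$ is very small, and the leading constant of the threshold remains open. We also do not know whether the upper bound of Theorem~\ref{poa} holds for greedy equilibria, or for $1$-stable graphs with $\sqrt{\log n}<\alpha\le40\log n$. In both cases the number of edges is already controlled by the girth, so what is missing is a bound on the diameter.

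\end{document}
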